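# On almost sure Hölder calmness and well-posedness of monotone equilibrium problems in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much Hölder stability remains when strong monotonicity is weakened to monotonicity. On a complete separable metric space of finite packing order $s$, we construct a random $1$-Lipschitz function such that each monotone equilibrium problem perturbed by it is, almost surely, either unsolvable or Hölder well-posed with every exponent below $1/(1+s)$. If the data satisfy Hölder conditions, the solution is also Hölder calm. For $s>0$, no random perturbation of this kind gives an exponent above $1/(1+s)$, even for Lipschitz minimization on compact sets. For problems in mixed strategies on a compact space with at least two points and of upper box dimension $D$, the critical exponent is $1/\max\{2,1+D\}$.

**Keywords** Equilibrium problem · Hölder calmness · well-posedness · variational principle · metric entropy

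## 1 Introduction

The equilibrium problem of Blum and Oettli (1994) contains minimization problems, variational inequalities and games. Hölder estimates for its solutions are usually derived from some form of strong monotonicity (see Bianchi and Pini (2003), Anh and Khanh (2007)). Anh, Kruger and Thao (2014) obtained Hölder calmness and Hölder well-posedness in arbitrary metric spaces from the condition

$$h\,d^\beta(x,y)\le d(f(x,y),\mathbb R_+)+d(f(y,x),\mathbb R_+). \tag{1}$$

This condition is restrictive. For a minimization problem, where $f(x,y)=\varphi(y)-\varphi(x)$, it forces $\varphi$ to be injective, so no continuous function on a disc satisfies it. One would like to know whether the conclusions are as exceptional as the hypothesis.

Several kinds of results bear on this question. The principle of Ekeland (1974) creates a sharp minimum by a perturbation tailored to the problem. Category and porosity theorems show that most problems are well-posed or uniquely solvable, but give no Hölder rate (see Deville et al. (1993), Deville and Revalski (2000), Yu et al. (2011)). Rates for almost all perturbations are known in $\mathbb R^n$, through the theorems of Alexandrov (1939) and Mignot (1976) or through semialgebraic geometry (see Ioffe and Lucchetti (2005), Drusvyatskiy et al. (2016)). For finite problems there are isolation lemmas (see Mulmuley et al. (1987), Beier and Vöcking (2006)). Chatterjee and Ray (2024) study a different notion of stability for particular random models.

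This paper answers the question for all complete separable metric spaces, without convexity. We add $\xi(y)-\xi(x)$ to a monotone bifunction, where $\xi$ is a bounded random $1$-Lipschitz function whose law depends only on the space $X$. Some such law makes each problem almost surely Hölder well-posed, whenever it is solvable, if and only if $X$ is a countable union of sets of polynomial metric entropy. The critical value of the parameter $\beta\ge1$, which plays the same role as in (1), is one plus the packing order of $X$. We also find the critical value for problems in mixed strategies on compact spaces. There the perturbation is linear and preserves the usual existence theorems.

The proofs borrow two devices. Shifting one exponential variable at a bounded cost in probability is used by Kalai and Vempala (2005). Distance functions with exponential shifts come from Miller et al. (2013).

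Section 2 introduces the problems and the entropy indices. Hölder calmness is proved in Section 3, and for mixed strategies in Section 4. Section 5 contains the converse results and the exact orders of well-posedness.

In what follows, $X$ is a nonempty complete separable metric space, $\Lambda$ and $M$ are metric spaces, and every metric is written $d$. We write $\|\cdot\|$ for the supremum norm and $\operatorname{Lip}$ for the Lipschitz constant. Probability spaces are complete, and exponential variables have mean one.

## 2 Preliminaries

Let $\mathcal L$ be the set of functions $\xi:X\to\mathbb R$ with $\|\xi\|\le1$ and $\operatorname{Lip}\xi\le1$. A *random perturbation of $X$* is a random element $\xi$ of $\mathcal L$, in the sense that each $\xi(x)$ is a random variable.

Let $K:\Lambda\rightrightarrows X$ have nonempty values and let $f:X\times X\times M\to\mathbb R$. For $\xi\in\mathcal L$ and $\varepsilon\ge0$, consider the problem

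$(EP)^\xi_{\varepsilon,\lambda,\mu}$ Find $x\in K(\lambda)$ such that $f(x,y,\mu)+\xi(y)-\xi(x)+\varepsilon\ge0$ for all $y\in K(\lambda)$.

Its solution set is $S^\xi(\varepsilon,\lambda,\mu)$. For a single problem $(f,K)$ without parameters we write $S^\xi(\varepsilon)$. The problem is *monotone* if $f(x,y)+f(y,x)\le0$ on $K\times K$. The minimization of $\varphi$ on $K$ is the monotone problem with $f(x,y)=\varphi(y)-\varphi(x)$.

We denote the Hausdorff distance by $H$ and put $\rho(A,B)=\sup\{d(a,b):a\in A,\ b\in B\}$, with $\sup\emptyset=0$.

**Definition 2.1** Let $\beta\ge1$. The problem $(f,K)$ perturbed by $\xi$ is *well-posed of order $\beta$* if $S^\xi(0)\ne\emptyset$ and $\operatorname{diam}S^\xi(\varepsilon)=O(\varepsilon^{1/\beta})$ as $\varepsilon\downarrow0$.

In particular, such a problem has exactly one solution.

For a nonempty set $A\subseteq X$, let $N(A,r)\le\infty$ be the least number of closed balls of radius $r$, centred in $A$, that cover $A$.

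**Definition 2.2** The *upper box dimension* and the *order* of $A$ are

$$\dim A=\limsup_{r\downarrow0}\frac{\log N(A,r)}{\log(1/r)},\qquad \operatorname{ord}A=\limsup_{r\downarrow0}\frac{\log(1+\log N(A,r))}{\log(1/r)}.$$

The *packing order* of $X$ is

$$\operatorname{Ord}X=\inf\Big\{\sup_n\operatorname{ord}A_n:\ X=\bigcup_{n=1}^\infty A_n\Big\}.$$

The order goes back to Kolmogorov and Tikhomirov (1959). For packing versions see Helfter (2022). The order does not increase on passing to a subset and does not change on passing to the closure.

For compact $X$, let $\mathcal P(X)$ be the set of Borel probability measures on $X$, and write $v(m)=\int v\,dm$. This set is compact in the Kantorovich metric

$$d(m,m')=\sup\{v(m)-v(m'):\operatorname{Lip}v\le1\}.$$

A *mixed problem* is an equilibrium problem posed on $\mathcal P(X)$ and perturbed by the linear function $m\mapsto\xi(m)$, where $\xi\in\mathcal L$ is a function on $X$.

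The following facts are essentially known (for (ii) see Berger and Bochi (2021)).

**Proposition 2.1**

(i) *If $X$ is a compact convex subset of a normed space, then $\operatorname{Ord}X=\operatorname{ord}X$.*

(ii) *If $X$ is compact, then $\operatorname{Ord}\mathcal P(X)\ge\dim X$.*

*Proof.* (i) If $X=\bigcup A_n$, then by Baire's theorem the closure of some $A_n$ has an interior point $x_0$ relative to $X$. It contains $(1-t)x_0+tX$ for small $t>0$, and this set has the same order as $X$.

(ii) The same argument gives $\operatorname{Ord}\mathcal P(X)=\operatorname{ord}\mathcal P(X)$. Put $n=\lfloor N(X,r)/2\rfloor$, suppose $n\ge1$, and arrange $2n$ points with mutual distances at least $r$ into pairs. A word in $\{0,1\}^n$ selects one point from each pair, and we take the uniform measure on the selected points. By the Gilbert–Varshamov bound, there are at least $e^{n/8}$ words with mutual Hamming distances at least $n/4$. Their measures are at mutual distances at least $r/4$. Hence $\log N(\mathcal P(X),r/9)\ge n/8$. $\square$

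**Example 2.1** Every closed subset of $\mathbb R^n$ has packing order $0$. For $0<q\le1$, the functions on $[0,1]^n$ whose norm and $q$-Hölder constant are at most one form, in the uniform metric, a space of packing order $n/q$ (Kolmogorov and Tikhomirov (1959)). For $n\ge2$, the nonempty compact convex subsets of a ball in $\mathbb R^n$ form, in the Hausdorff metric, a space of packing order $(n-1)/2$ (Bronshtein (1976)). In the last two cases we have used Proposition 2.1(i).

The positive results use only the following property of approximate solutions.

**Definition 2.3** Let $t>0$. A mapping $\Sigma$ assigning possibly empty subsets of $X$ to bounded functions on $X$ is *$t$-monotone* if

$$(\xi-\xi')(x)-(\xi-\xi')(x')\le t\quad\text{whenever }x\in\Sigma(\xi),\ x'\in\Sigma(\xi').$$

The same definition applies to mappings from $C(X)$ to subsets of $\mathcal P(X)$.

## 3 The almost sure Hölder calmness of solutions

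In this section we suppose that $X=\bigcup_{n\ge1}A_n$, where each $A_n$ has finite order. Put

$$s(x)=\inf\{\operatorname{ord}A_n:x\in A_n\}.$$

If $\operatorname{Ord}X<\infty$, then by merging countably many covers we can, and do, arrange that $s(x)\le\operatorname{Ord}X$ for all $x$.

**Theorem 3.1** *There is a random perturbation $\xi$, depending only on $X$ and the sets $A_n$, with the following property. Let $f$, $K$ and $(\bar\lambda,\bar\mu)$ be given, put $W=K(\Lambda)$, and suppose that the conditions below hold with $n_1,n_2,l\ge0$, $\alpha,\delta_1>0$ and $0<\delta_2\le1$.*

(i) *$|f(x,y,\mu)-f(x,y,\bar\mu)|\le n_1d^{\delta_1}(\mu,\bar\mu)$ for all $x,y\in W$ and $\mu\in M$.*

(ii) *$|f(x,y,\bar\mu)-f(x,y',\bar\mu)|\le n_2d^{\delta_2}(y,y')$ for all $x,y,y'\in W$.*

(iii) *$f(\cdot,\cdot,\bar\mu)$ is monotone on $W$.*

(iv) *$H(K(\lambda),K(\bar\lambda))\le l\,d^\alpha(\lambda,\bar\lambda)$ for all $\lambda\in\Lambda$.*

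*Then, almost surely, $S^\xi(0,\bar\lambda,\bar\mu)$ is empty or is a singleton $\{\bar x\}$. In the second case, for every $\beta>1+s(\bar x)$ there is $\kappa>0$ such that*

$$\rho\big(\{\bar x\},S^\xi(\varepsilon,\lambda,\mu)\big)\le\kappa\big(\varepsilon^{1/\beta}+d^{\alpha\delta_2/\beta}(\lambda,\bar\lambda)+d^{\delta_1/\beta}(\mu,\bar\mu)\big) \tag{2}$$

*for all $(\varepsilon,\lambda,\mu)$ near $(0,\bar\lambda,\bar\mu)$. If $K$ is constant, condition (ii) is not needed and the term in $\lambda$ is absent.*

The null set may depend on the problem, and $\kappa$ and the neighbourhood may depend on $\xi$. For $\varepsilon=0$, (2) has the form of the estimate that Anh et al. (2014, Theorem 3.1, with $\theta=0$) derive from (1).

We first construct $\xi$. For $n,k\ge1$ put

$$r_k=2^{-k},\quad N_{n,k}=N(A_n,r_k),\quad Q_{n,k}=k+\log N_{n,k},\quad w_{n,k}=2^{-n-1}k^{-2}.$$

Let $c_{n,k,i}$, $1\le i\le N_{n,k}$, be the centres of a cover of $A_n$ by balls of radius $r_k$. With independent exponential variables $E_{n,k,i}$, define

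$$\zeta_{n,k}(x)=\min\Big\{0,\ \min_i\Big(d(x,c_{n,k,i})-r_k-\frac{r_k}{Q_{n,k}}E_{n,k,i}\Big)\Big\},\qquad \xi=\sum_{n,k}w_{n,k}\zeta_{n,k}. \tag{3}$$

Each $\zeta_{n,k}$ is $1$-Lipschitz. The maximum of $N$ exponential variables has mean at most $1+\log N$, so $\mathbb E\|\zeta_{n,k}\|\le2r_k\le1$. Since $\sum w_{n,k}<1$, the series converges uniformly almost surely, $\operatorname{Lip}\xi\le1$, and $\mathbb P(\xi\in\mathcal L)>0$.

We work with (3) and condition on the event $\xi\in\mathcal L$ at the end. This preserves almost sure statements.

If $E$ is a finite vector of independent exponential variables and $e_i$ is a coordinate vector, the form of the density gives

$$\mathbb E\,g(E+ue_i)\le e^u\,\mathbb E\,g(E)\qquad(u>0,\ g\ge0\text{ Borel}). \tag{4}$$

**Lemma 3.1** *Let $\Sigma$ be $t$-monotone and let $\xi$ be given by (3). For all $n,k$, outside an event of probability at most*

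$$\frac{4tQ_{n,k}}{w_{n,k}r_k}+e^{-2k},$$

*either $\Sigma(\xi)\cap A_n=\emptyset$ or $\operatorname{diam}\Sigma(\xi)\le6r_k$.*

*Proof.* We omit the indices $n,k$ and put $a=r/Q$.

*Step 1.* We enlarge $\Sigma$. For a bounded function $\eta$, let $\Sigma'(\eta)$ consist of the points $x$ for which there is $\eta_0$ with

$$x\in\Sigma(\eta_0),\qquad(\eta-\eta_0)(x)<\inf_X(\eta-\eta_0)+t. \tag{5}$$

Then $\Sigma(\eta)\subseteq\Sigma'(\eta)$, and the following statements hold.

(a) For each $x$, the set $\{\eta:x\in\Sigma'(\eta)\}$ is open in the supremum norm.

(b) If $x\in\Sigma'(\eta)$ and $x$ minimizes a bounded function $v$ on $X$, then $x\in\Sigma'(\eta+v)$.

(c) $\Sigma'$ is $3t$-monotone.

The first two are immediate from (5). For (c), let $x\in\Sigma'(\eta)$ and $x'\in\Sigma'(\eta')$, with corresponding functions $\eta_0,\eta_0'$. Write

$$\eta-\eta'=(\eta-\eta_0)+(\eta_0-\eta_0')+(\eta_0'-\eta').$$

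For each of the three summands, its value at $x$ minus its value at $x'$ is at most $t$.

*Step 2.* Let $E=(E_1,\dots,E_N)$ be the variables occurring in $\zeta$. Consider the events

$$G=\{\Sigma'(\xi)\cap A\ne\emptyset\},\qquad D=\{\operatorname{diam}\Sigma'(\xi)>2(r+a\max_iE_i)\}.$$

By (a), these are open conditions on $(\xi,E)$ and hence are measurable. Fix all the other variables, write $\xi=\xi_E$, and regard $G,D$ as sets of vectors $E$.

Put $\ell_0=0$ and $\ell_i(x)=d(x,c_i)-r-aE_i$. Call $i\in\{0,\dots,N\}$ *active* at $x$ if $\ell_i(x)=\zeta(x)$. Let $U_i$ be the set of $E$ for which $\Sigma'(\xi_E)$ contains a point where $i$ is the only active index. It is open by (a). Therefore the sets

$$B_i=(G\cap U_i)\setminus\Big(D\cup\bigcup_{j\ne i}U_j\Big),\qquad1\le i\le N,$$

are disjoint Borel subsets of $G\setminus D$.

Put $u=4t/(wa)$. We claim that for every $E\in G$ there is $i\ge1$ with $E+ue_i\in B_i$.

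Take $x\in\Sigma'(\xi_E)\cap A$. Some centre is within distance $r$ of $x$, so some $i\ge1$ is active at $x$. Put $E'=E+ue_i$ and $v=\xi_{E'}-\xi_E$. Then $-4t\le v\le0$ and $v(x)=-4t$. By (b), $x\in\Sigma'(\xi_{E'})$, so $E'\in G$.

For every $y\in\Sigma'(\xi_{E'})$, property (c) gives

$$v(y)\le v(x)+3t<0.$$

If an index $j\ne i$ were active at $y$ for $E'$, we would have $v(y)=0$. Thus $i$ is the only active index at every point $y$ of $\Sigma'(\xi_{E'})$. In particular $d(y,c_i)<r+aE_i'$ for all these points, so $E'\notin D$. This proves the claim.

*Step 3.* By the claim and (4),

$$\mathbb P(G)\le e^u\sum_i\mathbb P(B_i)\le e^u\,\mathbb P(G\setminus D).$$

Hence $\mathbb P(G\cap D)\le1-e^{-u}\le u$, and this remains true after integration over the other variables. Finally,

$$\mathbb P(\max_iE_i>2Q)\le Ne^{-2Q}\le e^{-2k}.$$

Outside these two events the conclusion holds, because $2(r+2aQ)=6r$. $\square$

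*Proof of Theorem 3.1.* Write $\bar K=K(\bar\lambda)$ and $\bar f=f(\cdot,\cdot,\bar\mu)$.

*Step 1.* For $0<t\le1$ and $\eta\in\mathcal L$ put

$$\Sigma_t(\eta)=\{x\in W:\ d^{\delta_2}(x,\bar K)\le t,\ \ \bar f(x,y)+\eta(y)-\eta(x)\ge-t\ \text{ for all }y\in\bar K\}.$$

Put $\Sigma_t(\eta)=\emptyset$ for $\eta\notin\mathcal L$. These sets increase with $t$. We show that $\Sigma_t$ is $ct$-monotone, where $c=2n_2+4$.

Let $x\in\Sigma_t(\eta)$ and $x'\in\Sigma_t(\eta')$. Test the inequality for $x$ with points $y\in\bar K$ such that $d(x',y)$ tends to $d(x',\bar K)$. Since $d(x',\bar K)\le t^{1/\delta_2}\le t$, condition (ii) gives

$$\bar f(x,x')+\eta(x')-\eta(x)\ge-(n_2+2)t.$$

In the same way,

$$\bar f(x',x)+\eta'(x)-\eta'(x')\ge-(n_2+2)t.$$

Adding these inequalities and using (iii) proves the assertion.

*Step 2.* Fix $n$ and a rational $b>1+\operatorname{ord}A_n$, and put $t_k=r_k^b$. We have $Q_{n,k}\le2^{k(\operatorname{ord}A_n+o(1))}$. Hence the bounds of Lemma 3.1 for the mappings $\Sigma_{t_k}$ are summable in $k$. By the Borel–Cantelli lemma, almost surely, for all such pairs $(n,b)$ and all sufficiently large $k$, the set $\Sigma_{t_k}(\xi)$ either misses $A_n$ or has diameter at most $6r_k$.

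Take such a $\xi\in\mathcal L$, a point $\bar x\in S^\xi(0,\bar\lambda,\bar\mu)$ and a number $\beta>1+s(\bar x)$. Choose $(n,b)$ with $\bar x\in A_n$ and $b\le\beta$. The point $\bar x$ lies in every $\Sigma_t(\xi)$. Choosing $k$ with $t_{k+1}<t\le t_k$, we get

$$\operatorname{diam}\Sigma_t(\xi)=O(t^{1/\beta})\quad\text{as }t\downarrow0. \tag{6}$$

In particular, $\bar x$ is the only solution.

*Step 3.* Let $x\in S^\xi(\varepsilon,\lambda,\mu)$, and suppose that $h:=l\,d^\alpha(\lambda,\bar\lambda)\le1$. By (iv), $d(x,\bar K)\le h$, and $d(y,K(\lambda))\le h$ for each $y\in\bar K$. Approximating $y$ by points of $K(\lambda)$ and using (i) and (ii), we obtain

$$\bar f(x,y)+\xi(y)-\xi(x)\ge-t_0,\qquad t_0=\varepsilon+n_1d^{\delta_1}(\mu,\bar\mu)+(n_2+1)h^{\delta_2}.$$

Thus $x$ and $\bar x$ belong to $\Sigma_t(\xi)$ whenever $t_0<t\le1$, and (6) gives (2).

If $K$ is constant, no approximation of points is needed in Steps 1 and 3. The proof then works without (ii), with $n_2=l=0$ and $\delta_2=1$. $\square$

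The next example shows that neither monotonicity nor randomness can be omitted.

**Example 3.1** Let $K$ have at least two points. For $f(x,y)=d(x,y)$, which is not monotone, $S^\xi(0)=K$ for every $\xi\in\mathcal L$. For a fixed $\xi\in\mathcal L$, the monotone bifunction $f(x,y)=\xi(x)-\xi(y)$ also gives $S^\xi(0)=K$.

**Remark 3.1** Applying the theorem to $f/\tau$ shows that $\tau\xi$ has the same property for each $\tau\in(0,1]$. Thus the perturbation can be made arbitrarily small.

For minimization problems, compactness gives existence, and we obtain a variational principle with a Hölder rate.

**Proposition 3.2** *Let $\operatorname{Ord}X<\infty$ and let $\xi$ be as in Theorem 3.1. Let $K\subseteq X$ be nonempty and compact, and let $\varphi:K\to\mathbb R$ be lower semicontinuous. Almost surely, there is $\bar x\in K$ such that for every $\beta>1+\operatorname{Ord}X$ and some $h>0$,*

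$$(\varphi+\xi)(x)\ge(\varphi+\xi)(\bar x)+h\,d^\beta(x,\bar x)\quad\text{for all }x\in K.$$

*Proof.* Let $\bar x$ minimize $\varphi+\xi$ on $K$. Each $x\in K$ belongs to $S^\xi(\varepsilon)$ with $\varepsilon=(\varphi+\xi)(x)-(\varphi+\xi)(\bar x)$. If $\varepsilon$ is small, use (2). For the remaining points, use the boundedness of $K$. $\square$

## 4 The almost sure Hölder calmness of mixed equilibria

Theorem 3.1 does not assert that solutions exist, and a nonconvex perturbation can destroy them. In a mixed problem the perturbation is continuous and linear, so convexity and continuity assumptions are preserved. The function (3), constructed on $\mathcal P(X)$, would not be linear, and we need a different construction.

**Theorem 4.1** *Let $X$ be compact with $\dim X<\infty$. There is a random perturbation $\xi$ of $X$ with the following property. For every mixed problem satisfying conditions (i)–(iv) of Theorem 3.1 on $\mathcal P(X)$, almost surely, $S^\xi(0,\bar\lambda,\bar\mu)$ is empty or a singleton. In the second case, an estimate (2) holds for every*

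$$\beta>\max\{2,1+\dim X\}.$$

*If $K$ is constant, condition (ii) is not needed.*

*Proof. Step 1.* We estimate the Kantorovich distance through partitions of unity. In this proof put

$$r_k=e^{-k^2},\quad N_k=N(X,r_k),\quad Q_k=1+\log N_k=O(k^2),\quad\tau_k=Q_k/r_k.$$

Let $c_{k,i}$, $1\le i\le N_k$, be the centres of a cover of $X$ by balls of radius $r_k$. Define

$$\psi_{k,i}(x)=\frac{e^{-\tau_kd(x,c_{k,i})}}{\sum_je^{-\tau_kd(x,c_{k,j})}},\qquad T_kv=\sum_iv(c_{k,i})\psi_{k,i}.$$

Omit $k$ for the moment. The denominator is at least $e^{-\tau r}$, so $\tau(d(x,c_i)-r)\le-\log\psi_i(x)$. Since $-\sum_i\psi_i\log\psi_i\le\log N$, it follows that

$$\sum_i\psi_i(x)d(x,c_i)\le2r. \tag{7}$$

The ratio $\psi_i(y)/\psi_i(x)$ lies between $e^{-2\tau d(x,y)}$ and $e^{2\tau d(x,y)}$. Hence

$$|\psi_i(y)-\psi_i(x)|\le4\tau d(x,y)\psi_i(x)\quad\text{if }\tau d(x,y)\le\tfrac12. \tag{8}$$

As the $\psi_i$ sum to one, we conclude that

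$$\sum_i|\psi_i(y)-\psi_i(x)|\le4\tau d(x,y)\quad\text{for all }x,y. \tag{9}$$

For a Lipschitz function $v$ we have

$$\|v-Tv\|\le2r\operatorname{Lip}v,\qquad\operatorname{Lip}(v-Tv)\le9Q\operatorname{Lip}v. \tag{10}$$

The first inequality follows from (7). It implies the second for pairs with $\tau d(x,y)>1/2$. For the other pairs, (7) and (8) give

$$|Tv(y)-Tv(x)|=\Big|\sum_i(v(c_i)-v(x))(\psi_i(y)-\psi_i(x))\Big|\le8Q\,d(x,y)\operatorname{Lip}v,$$

which completes the proof of (10).

Let $v_0$ be a $1$-Lipschitz function vanishing at some point, and put $v_k=v_{k-1}-T_kv_{k-1}$. By (10), $\|v_{k-1}\|\le b_k$, where

$$b_1=\operatorname{diam}X,\qquad b_k=2r_{k-1}\prod_{j=1}^{k-2}(9Q_j)\quad(k\ge2).$$

The product is $e^{O(k\log k)}$, so $b_k=r_k^{1-o(1)}$. Thus $v_0=\sum_kT_kv_{k-1}$ uniformly. Taking the supremum over $v_0$ gives

$$d(m,m')\le\sum_kb_k\sum_i|\psi_{k,i}(m)-\psi_{k,i}(m')|. \tag{11}$$

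*Step 2.* With independent exponential variables $E_{k,i}$, put

$$\xi=-\sum_kw_k\sum_iE_{k,i}\psi_{k,i},\qquad w_k=\frac{r_k}{10k^2Q_k^2}.$$

By (9), the sum of the norm and the Lipschitz constant of the $k$th term has mean at most

$$w_kQ_k(1+4\tau_k)\le\frac1{2k^2}.$$

Hence the series converges almost surely and $\mathbb P(\xi\in\mathcal L)>0$. As before, we condition on this event at the end.

*Step 3.* Every $t$-monotone mapping $\Sigma:C(X)\rightrightarrows\mathcal P(X)$ has a $t$-monotone extension with closed graph and nonempty values. This is a variant of the theorem of Debrunner and Flor (1964), and we include the argument.

Take a maximal $t$-monotone extension by Zorn's lemma. Its graph is closed, since the closure of the graph is also $t$-monotone. Let $\eta\in C(X)$, and take finitely many points $(\eta_j,m_j)$ of the graph. For convex weights $a_j$ and $m=\sum_ja_jm_j$,

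$$\sum_ja_j(\eta-\eta_j)(m-m_j)=\frac12\sum_{i,j}a_ia_j(\eta_i-\eta_j)(m_i-m_j)\le t.$$

By the finite minimax theorem, some $m\in\operatorname{conv}\{m_j\}$ satisfies $(\eta-\eta_j)(m-m_j)\le t$ for all $j$. By compactness of $\mathcal P(X)$, some $m$ satisfies this inequality for every point of the graph. By maximality, $(\eta,m)$ belongs to the graph.

*Step 4.* Let $\Sigma$ be such an extension. We prove that

$$\mathbb E\operatorname{diam}\Sigma(\xi)\le Ct^\gamma\quad\text{if }0<\gamma\le\tfrac12\text{ and }\gamma(1+\dim X)<1, \tag{12}$$

where $C$ is independent of $\Sigma$ and $t$.

Fix $k$. Let $p_i(\eta)$ and $q_i(\eta)$ be the minimum and maximum of $\psi_{k,i}(m)$ over $m\in\Sigma(\eta)$. These functions, and $\operatorname{diam}\Sigma(\eta)$, are semicontinuous in $\eta$ and hence measurable. Moreover, $p_i\ge0$ and $\sum_ip_i\le1$.

Increasing $E_{k,i}$ by $u>0$ replaces $\xi$ by $\xi-w_ku\psi_{k,i}$. By $t$-monotonicity,

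$$q_i(\xi)\le p_i(\xi-w_ku\psi_{k,i})+\frac t{w_ku}.$$

Take expectations, apply (4) and sum over $i$. With $z_k=N_kt/w_k$, this gives

$$\mathbb E\sum_i(q_i(\xi)-p_i(\xi))\le e^u-1+\frac{z_k}u.$$

If $z_k\le1$, the choice $u=\sqrt{z_k}$ bounds the right side by $3\sqrt{z_k}$. Consequently, for any value of $z_k$, the variable

$$\Delta_k=\min\Big\{2,\sum_i(q_i(\xi)-p_i(\xi))\Big\}$$

satisfies $\mathbb E\Delta_k\le3z_k^\gamma$. By (11),

$$\mathbb E\operatorname{diam}\Sigma(\xi)\le\sum_kb_k\,\mathbb E\Delta_k\le3t^\gamma\sum_kb_k(N_k/w_k)^\gamma.$$

The $k$th term of the last series is at most $r_k^{1-\gamma(1+\dim X)-o(1)}$. This proves (12).

*Step 5.* Define $\Sigma_t$ on $\mathcal P(X)$ as in Step 1 of the proof of Theorem 3.1. It is $ct$-monotone, because $m\mapsto\eta(m)$ is $1$-Lipschitz for $\eta\in\mathcal L$.

Given a rational $\beta>\max\{2,1+\dim X\}$, choose $\gamma>1/\beta$ as in (12). Apply (12) to extensions of the mappings $\Sigma_{2^{-j}}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\operatorname{diam}\Sigma_{2^{-j}}(\xi)\le2^{-j/\beta}$ for all large $j$. Hence (6) holds almost surely for all admissible $\beta$. Step 3 of the proof of Theorem 3.1 now applies without change. $\square$

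The next proposition applies the theorem to zero-sum games whose payoffs are merely continuous.

**Proposition 4.2** *Let $X_1,X_2$ be nonempty compact metric spaces of upper box dimension at most $D<\infty$. There is a pair $(\xi_1,\xi_2)$ of random perturbations of these spaces with the following property. For every continuous $g:X_1\times X_2\to\mathbb R$, almost surely, the game*

$$g^\xi(x_1,x_2)=g(x_1,x_2)+\xi_1(x_1)-\xi_2(x_2)$$

*has a unique mixed saddle point $(\bar m_1,\bar m_2)$, and for every $\beta>\max\{2,1+D\}$ there is $\kappa>0$ such that*

$$d(m_1,\bar m_1)+d(m_2,\bar m_2)\le\kappa\Big(\max_{m_2'}g^\xi(m_1,m_2')-\min_{m_1'}g^\xi(m_1',m_2)\Big)^{1/\beta}$$

*for all mixed strategies $m_1,m_2$.*

*Proof.* Let $X$ be the disjoint union of $X_1$ and $X_2$, with the distance between points of different parts equal to a constant larger than both diameters. Let $\xi_1,\xi_2$ be the restrictions of the perturbation in Theorem 4.1. On the set $K$ of measures $m=(m_1+m_2)/2$ put

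$$f(m,m')=\tfrac12\big(g(m_1',m_2)-g(m_1,m_2')\big).$$

This problem is monotone, and $S^\xi(\varepsilon)$ consists of the pairs with duality gap at most $2\varepsilon$. By the minimax theorem, $S^\xi(0)\ne\emptyset$.

Any two $1$-Lipschitz functions on $X_1$ and $X_2$ with minimum zero combine into a $1$-Lipschitz function on $X$. Hence $d(m_1,m_1')+d(m_2,m_2')\le2d(m,m')$. Theorem 4.1 gives the estimate for small gaps, and boundedness gives it for the others. $\square$

## 5 The exact order of Hölder well-posedness

We now show that no other random perturbation improves the critical exponents.

**Theorem 5.1** *Let $0<\sigma\le\infty$, and suppose that $X$ is not a countable union of sets of order less than $\sigma$. For every random perturbation $\xi$ of $X$, there are a nonempty compact set $K\subseteq X$ and a Lipschitz function $\varphi:X\to\mathbb R$ such that, almost surely, the following hold for all $\beta\in[1,1+\sigma)$.*

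(i) *The minimization of $\varphi+\xi$ on $K$ is not well-posed of order $\beta$.*

(ii) *If $X$ is connected, there are compact sets $K_n\ne K$ with $H(K_n,K)\to0$ and*

$$\frac{\rho\big(\operatorname{argmin}_K(\varphi+\xi),\ \operatorname{argmin}_{K_n}(\varphi+\xi)\big)}{H(K_n,K)^{1/\beta}}\to\infty.$$

The proof uses a lemma which produces near ties on a finite set.

**Lemma 5.1** *For every $p\in(0,1)$ there are $C,N_0>0$ with the following property. Let $Z$ be a set of $N\ge N_0$ points, let $r>0$, and let $\xi$ be a random function on $Z$ with $\max\xi-\min\xi\le4r$. There is a deterministic function $\chi:Z\to[-16r,0]$ such that, with probability greater than $1-p$, the two smallest values of $\chi+\xi$, counted with multiplicity, differ by at most $Cr/\log N$.*

*Proof.* Put $a=8r/\log N$. First take $\chi(z)=-aE_z$, where the $E_z$ are exponential variables independent of each other and of $\xi$. Put

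$$V_z=aE_z-\xi(z)+\min\xi,\qquad V_z^*=\max_{z'\ne z}V_{z'}.$$

We have to estimate the difference between the two largest $V_z$. Conditioning on $\xi$ and on the variables other than $E_z$, we get for $u>0$

$$\mathbb P(V_z>V_z^*+au,\ V_z^*\ge0)=e^{-u}\,\mathbb P(V_z>V_z^*\ge0).$$

The events on the right are disjoint for different $z$. So the probability that the second largest value is nonnegative and the difference exceeds $au$ is at most $e^{-u}$.

If $E_z\ge\frac12\log N$, then $V_z\ge0$. These $N$ independent events each have probability $N^{-1/2}$. Hence the second largest value is nonnegative with probability $1-o(1)$, uniformly in the law of $\xi$. Also, $\chi\ge-16r$ with probability at least $1-1/N$.

Choose $u$ with $e^{-u}<p/2$, put $C=8u$, and take $N_0$ large. Fubini's theorem gives a suitable realization of $\chi$. $\square$

*Proof of Theorem 5.1. Step 1.* Remove from $X$ all open sets that are countable unions of sets of order less than $\sigma$. By separability, the removed set is itself such a union. The remainder $Y$ is therefore nonempty and closed, and each of its nonempty relatively open subsets has order at least $\sigma$.

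Let $0<s<\sigma$, $y\in Y$ and $\delta>0$, and let $V=\{z\in Y:d(z,y)<\delta\}$. We claim that there are $r\in(0,\delta)$ and a finite set $Z\subseteq V$ such that

$$\log|Z|\ge r^{-s},\qquad r\le d(z,z')\le4r\quad\text{for distinct }z,z'\in Z. \tag{13}$$

Suppose not. Then for each $r<\delta$, every subset of $V$ of diameter at most $4r$ is covered by at most $\exp(r^{-s})$ balls of radius $r$ centred in it. This gives $N(V,\delta/2)<\infty$ and

$$N(V,r)\le\exp(r^{-s})\,N(V,2r)\qquad(r<\delta).$$

Iteration yields $\log N(V,r)=O(r^{-s})$, which contradicts $\operatorname{ord}V\ge\sigma$.

*Step 2.* Let $\mathcal G$ be the set of pairs $(K,\varphi)$, where $K\subseteq Y$ is nonempty and compact and $\varphi:K\to\mathbb R$ is $16$-Lipschitz. Equip it with the Hausdorff distance between the graphs in $Y\times\mathbb R$. It is a complete metric space, since the Lipschitz inequality passes to limits of graphs.

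Choose numbers $\beta_n\in(1,1+\sigma)$ increasing to $1+\sigma$. Let $J_n(K,\varphi)$ be the event that there are $\varepsilon\in(0,1/n)$ and $x,x'\in K$ such that:

(a) the values of $\varphi+\xi$ at $x$ and $x'$ are less than $\min_K(\varphi+\xi)+\varepsilon$;

(b) $d(x,x')>\varepsilon^{1/\beta_n}$;

(c) no point of $K$ has its distance to $x$ or to $x'$ in $[\varepsilon,100\varepsilon]$.

This is an open condition on $\xi|_K\in C(K)$, so it is measurable. For fixed $\xi$, it is also an open condition on $(K,\varphi)$. Indeed, the minimum depends continuously on the graph, the inequalities in (a) and (b) are strict, and (c) persists by compactness. By Fatou's lemma, the set

$$\mathcal O_n=\{(K,\varphi)\in\mathcal G:\mathbb P(J_n(K,\varphi))>1-2^{-n}\}$$

is open.

*Step 3.* We prove that $\mathcal O_n$ is dense. The pairs $(F,\varphi)$ with $F$ finite and $\operatorname{Lip}\varphi<16$ are dense in $\mathcal G$, so it suffices to approximate one of them.

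Order $F$, and let $\Omega_y$ be the event that $y$ is the first minimizer of $\varphi+\xi$ on $F$. Fix $s\in(\beta_n-1,\sigma)$, take $C,N_0$ from Lemma 5.1 with $p=2^{-n}$, and let $\delta>0$ be small.

For each $y\in F$, choose $Z_y$ and $r_y<\delta$ as in (13). The sets $Z_y$ are disjoint and have at least $N_0$ points when $\delta$ is small. Apply Lemma 5.1 on $Z_y$ to the law of $\xi$ conditioned on $\Omega_y$, and call the resulting function $\chi_y$. If $\mathbb P(\Omega_y)=0$, take $\chi_y=0$. Put

$$F'=\bigcup_{y\in F}Z_y,\qquad\varphi'=\varphi(y)+\chi_y\ \text{ on }Z_y.$$

The function $\varphi'$ is $16$-Lipschitz on each $Z_y$. For small $\delta$ it is $16$-Lipschitz on $F'$, because $\operatorname{Lip}\varphi<16$. Moreover, $(F',\varphi')\to(F,\varphi)$ as $\delta\downarrow0$, and

$$|(\varphi'+\xi)(z)-(\varphi+\xi)(y)|\le17\delta\qquad(z\in Z_y). \tag{14}$$

With probability greater than $1-2^{-n}$, for the point $y$ such that $\Omega_y$ occurs, the two smallest values of $\varphi'+\xi$ on $Z_y$ differ by at most $Cr_y^{1+s}$. On this event there are two cases.

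If the minimum over $F'$ is attained in $Z_y$, take the two corresponding points and $\varepsilon=2Cr_y^{1+s}$. Then (a) holds. Since $1+s>\beta_n>1$, conditions (b) and (c) hold for small $\delta$.

Otherwise, let $x$ be a minimizer over $F'$, let $x'\in Z_y$, and put $\varepsilon=35\delta$. Then (a) follows from (14). Distances within one set $Z_{y'}$ are at most $2\delta$, while distances between different sets stay bounded away from zero as $\delta\downarrow0$. So (b) and (c) again hold for small $\delta$.

In both cases the required bound on $\delta$, including the one ensuring $\varepsilon<1/n$, is independent of $\xi$. Thus $(F',\varphi')\in\mathcal O_n$ for small $\delta$.

*Step 4.* By Baire's theorem there is $(K,\varphi)\in\bigcap_n\mathcal O_n$. By the Borel–Cantelli lemma, almost surely $J_n(K,\varphi)$ occurs for all large $n$. The corresponding numbers $\varepsilon_n$ tend to zero, and

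$$\frac{\operatorname{diam}S^\xi(\varepsilon_n)}{\varepsilon_n^{1/\beta}}\ge\varepsilon_n^{1/\beta_n-1/\beta}\to\infty\qquad(1\le\beta<1+\sigma).$$

Extend $\varphi$ to $X$ by $\varphi(z)=\max_{y\in K}(\varphi(y)-20d(y,z))$. This proves (i).

*Step 5.* Let $X$ be connected and let $\bar x$ minimize $\Phi=\varphi+\xi$ on $K$. One of the two points given by $J_n$, say $x_n$, satisfies $d(x_n,\bar x)>\varepsilon_n^{1/\beta_n}/2$. For large $n$, connectedness gives $z_n\in X$ with $d(z_n,x_n)=4\varepsilon_n$. By (c), $z_n\notin K$.

Since $\Phi$ is $17$-Lipschitz on $K$,

$$\Phi(z_n)\le\max_{y\in K}\big(\Phi(y)-19d(y,z_n)\big)\le\Phi(x_n)+\max_{y\in K}\big(17d(y,x_n)-19|d(y,x_n)-4\varepsilon_n|\big).$$

By (c), each $y\in K$ has $d(y,x_n)<\varepsilon_n$ or $d(y,x_n)>100\varepsilon_n$. In either case the expression under the last maximum is at most $-40\varepsilon_n$. By (a), $z_n$ is therefore the unique minimizer of $\Phi$ on $K_n=K\cup\{z_n\}$. Finally,

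$$H(K_n,K)\le4\varepsilon_n,\qquad d(z_n,\bar x)\ge\tfrac12\varepsilon_n^{1/\beta_n}-4\varepsilon_n,$$

which proves (ii). $\square$

We can now combine the results. Let $\beta(X)$ be the infimum of the numbers $\beta\ge1$ for which there is a random perturbation of $X$ making each monotone problem on $X$ almost surely either unsolvable or well-posed of order $\beta$. Here $\inf\emptyset=\infty$. For compact $X$, define $\beta_{\rm mix}(X)$ in the same way using monotone mixed problems.

**Theorem 5.2**

(i) *$\beta(X)=1+\operatorname{Ord}X$. The value is unchanged if only Lipschitz minimization problems on compact sets are considered.*

(ii) *There is a random perturbation making each monotone problem almost surely either unsolvable or well-posed of some order, which may depend on the problem and on $\xi$, if and only if $X$ is a countable union of sets of finite order.*

(iii) *If $X$ is compact and has at least two points, then $\beta_{\rm mix}(X)=\max\{2,1+\dim X\}$. The value is unchanged if only minimization of lower semicontinuous convex functions on compact convex subsets of $\mathcal P(X)$ is considered.*

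*Proof.* (i) The upper bound follows from Theorem 3.1. If $1\le\beta<1+\operatorname{Ord}X$, choose $\sigma$ with $\beta-1<\sigma<\operatorname{Ord}X$ and apply Theorem 5.1. The problem obtained there is always solvable.

(ii) Use Theorem 3.1, and Theorem 5.1 with $\sigma=\infty$.

(iii) The upper bound follows from Theorem 4.1. For the lower bounds, let $\xi$ be any random perturbation of $X$.

Take distinct $x_0,x_1\in X$ and put $R=d(x_0,x_1)$. For $t\in[0,1]$, let $m_t$ have mass $t$ at $x_1$ and mass $1-t$ at $x_0$. Put $\varphi(m_t)=2R(t-\frac12)^2$. The function $t\mapsto\xi(m_t)$ is affine with slope at most $R$ in absolute value, so $\varphi+\xi$ attains its minimum on this segment at some $t\in[\frac14,\frac34]$. Hence $\operatorname{diam}S^\xi(\varepsilon)=\sqrt{2R\varepsilon}$ for small $\varepsilon$. This excludes every $\beta<2$.

Now let $1\le\beta<1+\dim X$. The function $m\mapsto\xi(m)$ is a random perturbation of $\mathcal P(X)$. By Proposition 2.1(ii) and Theorem 5.1, there are a compact set $K\subseteq\mathcal P(X)$ and a Lipschitz function $\varphi$ for which well-posedness of order $\beta$ fails almost surely.

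To make this example convex, let $\tilde\varphi$ be the supremum, on the closed convex hull of $K$, of all continuous affine functions that do not exceed $\varphi$ on $K$. It is finite, convex and lower semicontinuous. One of these affine functions is $\min_K(\varphi+\xi)-\xi$. Therefore $\tilde\varphi+\xi$ has the same minimum value as $\varphi+\xi$. Since $\tilde\varphi\le\varphi$ on $K$, its sets of approximate minimizers contain the original ones. $\square$

**Example 5.1** For the three kinds of spaces in Example 2.1, $\beta(X)$ equals $1$, $1+n/q$ and $(n+1)/2$, respectively. For mixed problems on $[0,1]^n$, the critical order is $n+1$. The closed unit ball of an infinite-dimensional separable Banach space is not a countable union of totally bounded sets. On this ball, for every random perturbation, some Lipschitz minimization problem on a compact set is almost surely not well-posed of any order.

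## 6 Conclusion

On spaces of finite packing order, monotonicity can replace strong monotonicity in the Hölder theory of solvable equilibrium problems after a small random perturbation. The critical order of well-posedness is $1+\operatorname{Ord}X$. For mixed problems on compact spaces with at least two points, it is $\max\{2,1+\dim X\}$. We have not determined when the critical order itself is attained, or whether the mixed order can be lowered within the smaller class of zero-sum games.
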